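# Exact and Optimal Tests for Serial Dependence under Frequent Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial dependence is hard to assess when the distribution of a series changes every few observations. Existing methods handle shifts in the mean through quadratic forms. We consider all bounded statistics and arbitrary changes of distribution, assuming only that change points are at least $L$ apart. We prove that a statistic has mean zero under every such null law if and only if it is a sum of terms that change sign under each of two nearby swaps of adjacent observations. This leads to a test whose size is exactly $\alpha$ for every sample size. Against autocorrelation in an additive Gaussian component, it has the largest Pitman efficacy among exact tests at every ergodic pattern of shifts, without knowing the pattern. We also determine the asymptotic power envelope of all valid tests. For small shifts and Gaussian noise, the best possible efficiency at lag one is $(L-1)(L-2)/\{L(L+1)\}$.

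## 1 Introduction

Tests of serial independence are among the oldest tools of time series analysis. The permutation test of Wald and Wolfowitz (1943) and the portmanteau test of Box and Pierce (1970) presume a common marginal distribution, and they mistake change points for dependence. The rank tests of Dufour (1981) allow different marginals but need symmetry about a known common median. For a stationary noise added to a discontinuous mean, difference-based methods estimate autocovariances (Tecuapetla-Gómez and Munk, 2017) and the long-run variance (Chan, 2022).

The case in which a positive fraction of all time points are change points was studied by Hao et al. (2023), who gave a minimax theory for quadratic variance estimators, and by Liu et al. (2025). The latter found all Toeplitz quadratic forms that annihilate the piecewise constant means with segments of length at least $L$, and built the Shift-Immune Portmanteau (SIP) test from them. Their work raises three questions. Which statistics, quadratic or not, are immune to frequent shifts? Which kinds of dependence can they reveal? How much power must be given up? The last question matters because the variance of the SIP components grows linearly in $w$, the average squared increment of the mean relative to the noise variance.

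The motivating application also calls for a wider null hypothesis. Models of nanopore current give each nucleotide context its own variance as well as its own mean (Simpson et al., 2017), whereas the calibration of SIP uses one noise distribution throughout. We therefore let the whole distribution change at every change point.

Section 2 characterizes the shift-immune statistics. Section 3 turns them into exact tests and studies their consistency and efficiency. Section 4 gives the power envelope. All proofs are in the Appendix.

In summary, we make three contributions. First, we find all bounded shift-immune statistics, and with them the alternatives that an exact test can detect. Second, we construct an exact test that needs no moments and no bound on the shifts, and that adapts to their pattern with maximal efficacy. Third, we obtain matching upper and lower bounds on the power of arbitrary valid tests, with $L$ fixed and shifts that do not vanish. To our knowledge, no such bounds were available even for mean shifts.

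## 2 Separation of serial dependence and distribution shifts

### 2.1 Model description

Fix an integer $L\ge3$ and a level $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. A set of integers is *$L$-separated* if its distinct elements differ by at least $L$.

**Condition 1.** $X_1,\dots,X_n$ are independent with laws $F_1,\dots,F_n$, and $\{i:F_i\ne F_{i+1}\}$ is $L$-separated.

Denote this set of joint laws by $\mathcal H_n$. It contains the null model of Liu et al. (2025), in which $X_i=\theta_i+\varepsilon_i$, the noise is IID, and $\theta$ lies in the set $\Theta_L$ of vectors whose constant segments have length at least $L$. We allow the first and last segments to be short, so that every window of a null sequence is again null.

A test is a rejection probability $\phi\in[0,1]$. It is *valid* if $E\phi\le\alpha$ on $\mathcal H_n$, and *exact* if $E\phi=\alpha$ on $\mathcal H_n$.

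To study local power, fix a nonzero sequence $c=(c_1,c_2,\dots)$ with finitely many nonzero terms, and let $u\ge0$.

**Condition 2.** $\{Z_i\}$ is stationary Gaussian with mean zero, unit variance and autocorrelations $\rho_h=uc_h/\sqrt n$. Given $\{Z_i\}$, the $X_i$ are independent with laws $Q_i(\cdot\mid Z_i)$, and $\{i:Q_i\neq Q_{i+1}\}$ is $L$-separated.

We identify the *regime* $Q_i$ with the joint law of $(Z_i,X_i)$, and call $\mathbf Q=(Q_1,\dots,Q_n)$ a *configuration*. Expectations are written $E_{\mathbf Q,u}$, or $E_0$ when $u=0$. The case $u=0$ gives Condition 1. An important special case is the following.

**Condition 3.** $X_i=\sigma Z_i+U_i$, where $\sigma>0$ is fixed and $\{U_i\}$ is independent of $\{Z_i\}$ and satisfies Condition 1.

Taking $U_i=\theta_i$ gives the mean shift model with Gaussian noise.

A sequence of configurations has *profile* $\mu$, a stationary law for $\{(Z_i,X_i)\}$, if for each $N$ the average law of its windows of length $N$ at $u=0$ converges weakly to the corresponding marginal of $\mu$. Suppose the regimes form a stationary ergodic sequence with $L$-separated changes. The resulting law $\mu$ at $u=0$ is then ergodic, and almost every realization of the regimes has profile $\mu$. We call such a $\mu$ an *ergodic profile*.

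### 2.2 Shift-immune statistics

Let $\mathcal G_n$ be the space of bounded measurable functions on $\mathbb R^n$ with mean zero under every law in $\mathcal H_n$. Thus $\phi$ is exact precisely when $\phi-\alpha\in\mathcal G_n$. Let $s_i$ interchange coordinates $i$ and $i+1$. Call $g$ *doubly odd* if
$$g\circ s_i=g\circ s_j=-g\qquad\text{for some } i,j \text{ with } 0<j-i<L .$$
At least one of $i$ and $j$ is not a change point, so a doubly odd statistic has mean zero. There are no other sources of immunity.

**Theorem 1.** *A bounded measurable function belongs to $\mathcal G_n$ if and only if it is a finite sum of doubly odd functions. The summands can be taken to be linear combinations of coordinate permutations of the function itself.*

The proof works in any sample space. It combines the completeness argument of Halmos (1946) with the descent decomposition of the group algebra due to Solomon (1968), of which we reprove the part that we need.

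Put $Y_i=X_{i+1}-X_i$. Apart from end terms, the quadratic forms behind SIP are spanned by $\sum_iY_iY_{i+h}$, $2\le h<L$, and each product is doubly odd. So is $\operatorname{sign}(Y_i)\operatorname{sign}(Y_{i+h})$. So is either product multiplied by any function of the other observations.

## 3 Exact shift-immune tests

### 3.1 From mean zero to exact size

A sum of immune statistics has a null distribution that depends on the unknown laws. We remove this dependence with Stein's equation.

For $0<\eta<\alpha$, let $\psi$ equal $\eta$ on $(-\infty,z_0]$, equal $1-\eta$ on $[z_0+\eta,\infty)$, and be linear in between. Choose $z_0$ so that $\int\psi\,d\Phi=\alpha$. Then $z_0\to z_\alpha$ as $\eta\to0$. Set $v_0=1+\eta^{-4}$ and
$$f(z)=e^{z^2/2}\int_z^\infty\{\psi(y)-\alpha\}e^{-y^2/2}\,dy,\qquad H(s,v)=\frac{1}{\sqrt{v+v_0}}\,f\Big(\frac{s}{\sqrt{v+v_0}}\Big).$$
For $\xi\in[-1,1]^K$, write $S=\sum_k\xi_k$ and $V=\sum_k\xi_k^2$, and define
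$$\Psi(\xi)=\alpha+\sum_{k=1}^K\xi_k\,H(S-\xi_k,\,V-\xi_k^2).\tag{1}$$

**Proposition 1.** *For every $\xi\in[-1,1]^K$, we have $0\le\Psi(\xi)\le1$ and*
$$\big|\Psi(\xi)-\psi\big(S/\sqrt{V+v_0}\big)\big|\le\eta+v_0/(V+v_0).$$
*If the $\xi_k$ are independent with mean zero, then $E\Psi(\xi)=\alpha$.*

Adding a mean-zero term to $\alpha$ is the idea of Wijsman's (1958) construction of similar tests. Procedures for a bounded mean that are valid in finite samples and asymptotically efficient are given by Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026). Formula (1) has size exactly $\alpha$, even for non-identical summands.

We apply (1) to statistics from a fixed dictionary. For each $N$, take a countable subset of $C_c^\infty(\mathbb R^N)$ that is uniformly dense in $C_c(\mathbb R^N)$. Antisymmetrize its members over each group $\langle s_i,s_j\rangle$ with $0<j-i<L$. For $N=h+2$ with $2\le h<L$, add the function $\tanh(Y_1)\tanh(Y_{h+1})$. Take all rational linear combinations for each $N$, and list the results as $g_1=0,g_2,\dots$. Here $g_r\in\mathcal G_{N_r}$ and $N_1=1$.

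### 3.2 Which alternatives can be detected?

**Theorem 2.** *There is a sequence of exact tests such that, for every stationary ergodic law $P$ of $\{X_i\}$, one of the following holds.*

*(a) Every bounded doubly odd statistic has mean zero under $P$. Then every exact test has power exactly $\alpha$ at every sample size.*

*(b) Some bounded doubly odd statistic has nonzero mean under $P$. Then the power of this sequence tends to one.*

With $L$ fixed, the quadratic forms of SIP cannot see autocovariances that are affine on the lags $1,\dots,L$. For Gaussian noise, no such blind spot remains.

**Proposition 2.** *Let $X_i=\theta_i+\varepsilon_i$, where $\{\theta_i\}$ is stationary and ergodic with $L$-separated changes. Let $\{\varepsilon_i\}$ be an independent, centered, stationary Gaussian sequence with autocovariances $\gamma_h\to0$. If $\gamma_h\ne0$ for some $h\ge1$, then case (b) holds.*

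### 3.3 Test procedure

Let $\Lambda g=\sum_{s<t}c_{t-s}\,\partial_s\partial_tg$, $b=\log(n+2)$ and $M=\lceil n^{1/8}\rceil$. Let $R$ be the largest integer not exceeding $b$ such that $N_r$, $\|g_r\|_\infty$ and $\|\Lambda g_r\|_\infty$ are at most $b$ for all $r\le R$. Divide the data into $\lfloor n/M\rfloor$ blocks of length $M$. For block $k$, define
$$G_{kr}=\frac1{N_r}\sum g_r,\qquad A_{kr}=\frac1{N_r}\sum(2\Lambda g_r-g_r^2),$$
where the sums run over all windows of length $N_r$ inside the block.

1. Declare each block a pilot block independently with probability $1/b$.
2. Let $\hat r\le R$ maximize the sum of $A_{kr}$ over the pilot blocks.
3. Put $\xi_k=G_{k\hat r}/(Mb)$ for the other blocks. Reject with probability $\phi_n=\Psi(\xi)$, using $\eta=\min(1/b,\alpha/2)$.

Step 2 is score matching (Cox, 1985; Hyvärinen, 2005) restricted to immune statistics. The procedure uses only $L$, $\alpha$ and the direction $c$. Its constants are chosen to keep the proofs short, and we make no claim about its power in small samples.

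### 3.4 Asymptotic theory

Let $\Delta_N=\sum_{1\le s<t\le N}c_{t-s}Z_sZ_t$. For a profile $\mu$, define
$$I(\mu)=\sup_{N\ge1}\ \sup_{g\in\mathcal G_N}\ \frac1N\,E_\mu\big(2g\Delta_N-g^2\big).\tag{2}$$
This is the information per observation that survives projection onto the doubly odd statistics. It is at most $\|c\|^2$, the information of an oracle who observes $\{Z_i\}$.

Let $\mathcal P_Lc$ be the residual of $(c_1,\dots,c_L)$ after least squares regression on $(1,\dots,1)$ and $(1,\dots,L)$, extended by zeros.

**Theorem 3.** *(i) The test $\phi_n$ is exact for every $n$.*

*(ii) Under Conditions 2 and 3, along any sequence of configurations with a profile $\mu$ such that $I(\mu)>0$,*
$$\liminf_n E_{\mathbf Q,u}\phi_n\ge\Phi\big(u\sqrt{I(\mu)}-z_\alpha\big).$$

*(iii) If $\mathcal P_Lc\ne0$, there is $\kappa=\kappa(\sigma,c,L)>0$ such that, for $X_i=\theta_i+\sigma Z_i$,*
$$\liminf_n\inf_{\theta\in\Theta_L}E_{\theta,u}\phi_n\ge\Phi(\kappa u-z_\alpha).$$

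*(iv) Let $\mu$ be an ergodic profile. Let $\beta_n(u)$ be the power of any sequence of exact tests, averaged over the stationary regime sequence that generates $\mu$. Then, as $u\downarrow0$,*
$$\limsup_n\beta_n(u)\le\alpha+u\,\Phi'(z_\alpha)\sqrt{I(\mu)}+O(u^2).$$

By (iv), an exact test with limiting power $\Phi(ue-z_\alpha)$ has efficacy $e\le\sqrt{I(\mu)}$, even if it was designed for $\mu$. By (ii), one test attains this efficacy at all additive ergodic profiles. Part (iii) places no restriction on the jumps, so the decay of the power of SIP as $w\to\infty$ is avoidable.

## 4 The price of frequent shifts

We now allow all valid tests and all $u>0$. A test tailored to a single configuration can be superefficient, so we compare guaranteed power over neighborhoods of a profile.

Let $\zeta_1,\zeta_2,\dots$ be Lipschitz functions of finitely many consecutive pairs $(Z_i,X_i)$, bounded by one, that determine weak convergence for each window length. Write $\zeta_{j,t}$ for $\zeta_j$ evaluated on the window starting at $t$. For a configuration of length $n$, put
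$$d(\mathbf Q,\mu)=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_tE_{\mathbf Q,0}\,\zeta_{j,t}-E_\mu\zeta_j\Big|\le2,$$
where $t$ runs over the windows that fit. Define
$$\beta_n^*(u,\delta)=\sup_{\phi\text{ valid}}\ \inf_{d(\mathbf Q,\mu)\le\delta}E_{\mathbf Q,u}\phi .$$

Call a configuration *closed* if its first and last segments also have length at least $L$. For a finite set $A\subset\mathbb R$, let $\mathcal C(N,A)$ be the closed configurations of length $N$ with all $X_i\in A$. Let $\mathcal G(N,A)$ be the functions on $A^N$ with mean zero under all of them at $u=0$. For $\lambda\ge L$, put
$$v(N,A,\lambda)=\sup_{g\in\mathcal G(N,A)}\ \min_{\mathbf Q\in\mathcal C(N,A)}\Big\{\frac1NE_{\mathbf Q,0}(2g\Delta_N-g^2)+\lambda\,d(\mathbf Q,\mu)\Big\},\tag{3}$$
$$I_\lambda=\inf_{N\ge\lambda,\ A}v(N,A,\lambda),\qquad I^*(\mu)=\lim_{\lambda\to\infty}I_\lambda .$$
The limit exists because $I_\lambda$ is nondecreasing.

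**Theorem 4.** *For every ergodic profile $\mu$, we have $I(\mu)\le I^*(\mu)\le\|c\|^2$. Moreover, for every $u>0$,*
$$\lim_{\delta\downarrow0}\liminf_n\beta_n^*(u,\delta)=\lim_{\delta\downarrow0}\limsup_n\beta_n^*(u,\delta)=\Phi\big(u\sqrt{I^*(\mu)}-z_\alpha\big).$$

Efficiency theory with incidental parameters usually has independent strata with known boundaries (Bickel and Klaassen, 1986). Here the boundaries are unknown, and cutting the series into blocks creates segments that are too short. The proof repairs the cuts by fading the data into noise. Its use of convex duality is in the spirit of Donoho and Liu (1991).

The test used in the proof of Theorem 4 depends on $\mu$ and is not meant for computation. We do not know whether $I(\mu)=I^*(\mu)$ always holds, that is, whether exactness ever costs power. For Gaussian noise with vanishing shifts the two agree and are explicit.

**Theorem 5.** *Let $\mu_0$ be the profile of $X_i=Z_i$. Then*
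$$I(\mu_0)=I^*(\mu_0)=\|\mathcal P_Lc\|^2 .$$
*Moreover, let $\Theta'=\{\theta\in\Theta_L:\|\theta\|_\infty\le n^{-1/5}\}$. Suppose that tests $\phi_n'$ have level $\alpha$ merely for $X_i=\theta_i+\varepsilon_i$ with $\theta\in\Theta'$, IID $N(0,\sigma^2)$ noise and $|\sigma-1|\le n^{-1/5}$. Then, for $X_i=\theta_i+Z_i$,*
$$\limsup_n\inf_{\theta\in\Theta'}E_{\theta,u}\phi_n'\le\Phi\big(u\|\mathcal P_Lc\|-z_\alpha\big).$$

The projection $\mathcal P_L$ is the one that Liu et al. (2025) found for their quadratic forms. Theorem 5 shows that no test can recover what it removes. It also shows that, at $\mu_0$, exact size under arbitrary distribution shifts costs nothing more than validity under tiny Gaussian mean shifts. For $c=(1,0,0,\dots)$, the efficiency relative to the oracle is
$$\|\mathcal P_Lc\|^2=\frac{(L-1)(L-2)}{L(L+1)} .$$
This equals $1/6$, $0.40$, $0.65$ and $0.81$ for $L=3$, $5$, $10$ and $20$.

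## Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4, respectively.

### Appendix A

**Proof of Theorem 1:** Sufficiency was shown in Section 2.2. For necessity, let $g\in\mathcal G_n$. Permutations act on the left by $(\pi g)(x)=g(x_{\pi(1)},\dots,x_{\pi(n)})$. For $D\subset\{1,\dots,n-1\}$, let $e_D$ be the average over the group generated by $\{s_i:i\notin D\}$. This group permutes the coordinates within the segments defined by $D$.

Let $D$ be $L$-separated and fix $x\in\mathbb R^n$. Give each segment $B$ the law $\sum_{i\in B}p_i\delta_{x_i}$. The mean of $g$ is a polynomial in $p$ that is homogeneous in the variables of each segment. It vanishes on a product of simplices, and hence identically. Its coefficient of $p_1\cdots p_n$ is a positive multiple of $(e_Dg)(x)$. Therefore
$$e_Dg=0\quad\text{for every $L$-separated } D.\tag{4}$$

We first solve (4) in the group algebra $\mathbb R[S_n]$ under left multiplication. Let $\operatorname{Des}\pi$ be the set of $i$ such that $s_i\pi$ has fewer inversions than $\pi$. Let $W_\pi=\langle s_i:i\in\operatorname{Des}\pi\rangle$ and
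$$b_\pi=\sum_{\omega\in W_\pi}\operatorname{sgn}(\omega)\,\omega\pi .$$
The permutation $\pi$ is the unique element of the coset $W_\pi\pi$ with the most inversions. By triangularity, the $b_\pi$ form a basis.

The space $\mathcal N_i=\{y:s_iy=-y\}$ has dimension $n!/2$. It contains the $n!/2$ vectors $b_\pi$ with $i\in\operatorname{Des}\pi$, so they span it. In the standard inner product, $e_D$ is the orthogonal projection onto the common fixed space of the $s_i$ with $i\notin D$. Hence
$$\ker e_D=\sum_{i\notin D}\mathcal N_i=\operatorname{span}\{b_\pi:\operatorname{Des}\pi\not\subset D\}.$$
These are coordinate subspaces for a single basis. Their intersection over all $L$-separated $D$ is therefore spanned by the $b_\pi$ for which $\operatorname{Des}\pi$ is not $L$-separated. Each such $b_\pi$ lies in $\mathcal N_i\cap\mathcal N_j$ for some $0<j-i<L$.

Finally, $y\mapsto yg$ is an equivariant map onto the span of the permutations of $g$. By Maschke's theorem it has an equivariant right inverse $\iota$. Then $\iota(g)$ satisfies (4), so $\iota(g)=\sum y_{ij}$ with $y_{ij}\in\mathcal N_i\cap\mathcal N_j$ and $0<j-i<L$. Thus $g=\sum y_{ij}g$, as required. $\square$

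### Appendix B

**Proof of Proposition 1:** The last assertion holds because $\xi_k$ is independent of $(S-\xi_k,V-\xi_k^2)$.

The function $f$ solves $zf-f'=\psi-\alpha$. It satisfies $\|f''\|_\infty\le2\|\psi'\|_\infty\le2/\eta$ (Chen et al., 2011, Lemma 2.4). Differentiating the equation gives $|f+zf'|\le3/\eta$. Therefore
$$|\partial_s^2H|\le2\eta^{-1}(v+v_0)^{-3/2},\qquad|\partial_vH|\le\tfrac32\eta^{-1}(v+v_0)^{-3/2}.$$
Put $z=S/\sqrt{V+v_0}$ and $\tau=V/(V+v_0)$. Expand each term of (1) around $(S,V)$ and use $\sum|\xi_k|^3\le V$. This gives
$$\Psi=\alpha+zf(z)-\tau f'(z)+\mathrm{rem}=\tau\psi(z)+(1-\tau)\{\alpha+zf(z)\}+\mathrm{rem},$$
where
$$|\mathrm{rem}|\le\frac{5V}{2\eta\,(V+\eta^{-4})^{3/2}}\le\frac{5}{3\sqrt3}\,\eta\le\eta .$$

For $z>0$, $zf(z)$ is $z\{1-\Phi(z)\}/\Phi'(z)\in[0,1]$ times a weighted average of $\psi-\alpha$ over $[z,\infty)$. For $z<0$ the analogous statement holds with $(-\infty,z]$, because $\int(\psi-\alpha)\,d\Phi=0$. So $\alpha+zf(z)$ lies in $[\eta,1-\eta]$, as does $\psi(z)$. Both bounds follow. $\square$

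**Lemma 1.** *(a) For any probability law on $\mathbb R^N$, the dictionary members in $N$ variables are $L^2$-dense in $\mathcal G_N$.*

*(b) Let $g\in\mathcal G_N$ and $M\ge N$. Let $g^t$ and $\Delta^t$ denote $g$ and $\Delta_N$ evaluated on the $t$-th window of $\{1,\dots,M\}$, and put $G=N^{-1}\sum_tg^t$. Then $G\in\mathcal G_M$, and for every configuration*
$$E_0G\Delta_M=N^{-1}\sum_tE_0\,g^t\Delta^t,\qquad E_0G^2\le N^{-1}\sum_tE_0(g^t)^2 .$$

**Proof of Lemma 1:** (a) By Theorem 1 it suffices to treat a doubly odd $g$. Approximate it by members of the countable dense set, in $L^2$ of the law averaged over all coordinate permutations. Antisymmetrization is a contraction in this norm and fixes $g$. The original law is at most $N!$ times the averaged law.

(b) A product $Z_sZ_{s'}$ with an index outside the window is uncorrelated with $g^t$, which gives the identity. Next, $G$ is the average of $N$ sums, one for each residue of $t$ modulo $N$. Each sum has independent centered terms, so Jensen's inequality gives the bound. $\square$

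**Proof of Theorem 2:** Case (a) follows by applying Theorem 1 to $\phi-\alpha$.

For (b), put $a_r=1+\|g_r\|_\infty$. Let $\hat r\le n$ maximize $2^{-r}a_r^{-1}n^{-1}\sum g_r$, where the sum is over the windows in the first half of the data. Divide the second half into $K$ blocks of length $M$, and use $\Psi$ with $\xi_k=G_{k\hat r}/(Ma_{\hat r})$ and $\eta$ as in Section 3.3. Conditioning on the first half shows that this test is exact.

By Lemma 1(a) and closure of the dictionary under negation, $E_Pg_r>0$ for some $r$. By the ergodic theorem, $\hat r$ eventually lies in a fixed finite set of such indices, and $\liminf S/K>0$ almost surely. Since $S^2/K\le V\le K$ and $v_0=o(K)$, Proposition 1 gives $\Psi\to1$. $\square$

**Proof of Proposition 2:** The sequence $\{X_i\}$ is ergodic because the noise is mixing. Suppose that (a) holds. Write $\nabla\theta_i=\theta_{i+1}-\theta_i$, and similarly for $\varepsilon$. Let $T=T_\theta+T_\varepsilon$ be a finite linear combination of the $X_k$ with $k\notin\{0,1,2,3\}$. Then
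$$E\{\sin(aY_0)\sin(a'Y_2)\,e^{\mathrm iT}\}=0\qquad\text{for all real } a,a'.\tag{5}$$
Since $\nabla\theta_0\nabla\theta_2=0$, the mean of $\cos(a\nabla\theta_0\pm a'\nabla\theta_2)$ does not depend on the sign. It is nonzero for small $a,a'$. So (5) with $T=0$ forces $\operatorname{Cov}(\nabla\varepsilon_0,\nabla\varepsilon_2)=0$.

Put $\ell_i=\operatorname{Cov}(\nabla\varepsilon_i,T_\varepsilon)$. Integrating out the noise in (5) gives
$$E\big[e^{\mathrm iT_\theta}\sinh\{a(\mathrm i\nabla\theta_0-\ell_0)\}\sinh\{a'(\mathrm i\nabla\theta_2-\ell_2)\}\big]=0 .$$
Suppose $\ell_0\ell_2\ne0$. Divide by $e^{a|\ell_0|+a'|\ell_2|}$, average over $a,a'\in[y,2y]$, and let $y\to\infty$. We obtain
$$E\big[e^{\mathrm iT_\theta};\ \nabla\theta_0=\nabla\theta_2=0\big]=0 .$$
The same holds for every nonzero multiple of $T$. Scaling $T$ to zero contradicts $P(\nabla\theta_0=\nabla\theta_2=0)\ge1-2/L>0$.

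Hence $\ell_0\ell_2=0$ for all $T$, and one of these two linear forms vanishes identically. Taking $T=X_k$ with $k\le-1$ for $\ell_0$, or with $k\ge4$ for $\ell_2$, gives $\gamma_1=\gamma_2=\cdots$. All of these are then zero, a contradiction. $\square$

We use the following standard expansion. Under $u=0$, the likelihood ratio of $(Z_1,\dots,Z_n)$, which is also that of the pairs $(Z_i,X_i)$, equals
$$\exp\{u\Delta_n/\sqrt n-u^2\|c\|^2/2+o_P(1)\},\tag{6}$$
and $\Delta_n/\sqrt n\to N(0,\|c\|^2)$ in distribution. The ratio is therefore uniformly integrable. By Le Cam's third lemma, a statistic that is asymptotically jointly normal with $\Delta_n/\sqrt n$ has its limiting mean shifted by $u$ times their covariance. We write $\Delta^{(k)}$ for the terms of $\Delta_n$ with both indices in block $k$.

**Proof of Theorem 3:** (i) Given the pilot blocks and their data, the $\xi_k$ are independent with mean zero. Apply Proposition 1.

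For (ii) and (iii), take any sequence of configurations satisfying Condition 3. Put $J_{nr}=n^{-1}\sum_kE_0A_{kr}$ and $J=\sup_r\liminf_nJ_{nr}$. We claim that if $J>0$, then
$$\liminf_nE_{\mathbf Q,u}\phi_n\ge\Phi(u\sigma^2\sqrt J-z_\alpha).\tag{7}$$

Work under $u=0$. We have $|A_{kr}|\le3Mb^2$ and $R\le b$. By Chebyshev's inequality and a union bound, uniformly in $r\le R$,
$$\frac bn\sum_{\text{pilot}}A_{kr}=J_{nr}+o_P(1),\qquad\frac1n\sum_{\text{other}}E_0A_{kr}=(1-1/b)J_{nr}+o_P(1).$$
Evaluate the following quantities at $r=\hat r$:
$$a=\frac1n\sum_{\text{other}}E_0G_{kr}\Delta^{(k)},\qquad v=\frac1n\sum_{\text{other}}E_0G_{kr}^2 .$$
Gaussian integration by parts gives $E_0\,g\Delta_N=\sigma^2E_0\Lambda g$ for dictionary members. Fix $J'\in(0,J)$. Since $R\to\infty$, the estimates above and Lemma 1(b) show that, with probability tending to one,
$$2a/\sigma^2-v\ge J'.$$
Also $a\le\|c\|\sqrt v$. It follows that $v$ is bounded away from zero and infinity, and that $a/\sqrt v\ge\sigma^2\sqrt{J'}$.

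Condition on the pilot blocks and their data. The other blocks are independent, $|G_{kr}|\le Mb=o(\sqrt n)$, and $E_0(\Delta^{(k)})^4=O(M^2)$. By Lyapunov's theorem, $\sum G_{k\hat r}/\sqrt{nv}$ and $\sum\Delta^{(k)}/\sqrt n$ are asymptotically jointly normal with covariance $a/\sqrt v$. The second sum differs from $\Delta_n/\sqrt n$ by $o_P(1)$.

Moreover $\sum G_{k\hat r}^2/(nv)\to1$ in probability, so $V/v_0\to\infty$. Proposition 1 now gives
$$\phi_n=1\Big\{\sum G_{k\hat r}>z_\alpha\sqrt{nv}\Big\}+o_P(1).$$
By (6), the power is $E_0\Phi(ua/\sqrt v-z_\alpha)+o(1)$. This proves (7).

(ii) By weak convergence and uniform integrability,
$$J_{nr}\to N_r^{-1}E_\mu(2\sigma^{-2}g_r\Delta_{N_r}-g_r^2).$$
Lemma 1(a) then gives $J=I(\mu)/\sigma^4$.

(iii) Choose $2\le h<L$ with $c'=2c_h-c_{h-1}-c_{h+1}\ne0$, and let $g=\tanh(Y_1)\tanh(Y_{h+1})$. The terms of $\Lambda g$ that contain $\tanh''$ are doubly odd, so
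$$E_0\Lambda g=c'\,E_0\operatorname{sech}^2(Y_1)\,E_0\operatorname{sech}^2(Y_{h+1}).$$
The product of the two expectations is always nonnegative. It equals $\{E\operatorname{sech}^2(\sqrt2\sigma Z_1)\}^2$ when neither increment contains a jump, which is the case for a fraction at least $1-2/L-o(1)$ of the windows. A small rational multiple of $g$ with the sign of $c'$ therefore bounds $J$ below by a positive constant depending only on $(\sigma,c,L)$. Apply (7) to an arbitrary sequence in $\Theta_L$.

(iv) Let $\phi$ be exact, and write $I=I(\mu)$. Let $g_n^*$ be the projection of $\Delta_n$ onto the closure of $\mathcal G_n$ in $L^2(\mu)$. By (2), $\|g_n^*\|^2\le nI$.

Choose $g\in\mathcal G_N$ that attains (2) within $\epsilon$, and let $G_n$ be its sliding sum as in Lemma 1(b). Then
$$\|g_n^*-G_n\|^2=\|g_n^*\|^2-E_\mu(2G_n\Delta_n-G_n^2)\le n\epsilon+O(1).$$
Given the regimes, $G_n$ is a sum of bounded, centered, $N$-dependent terms. By the ergodic theorem, its conditional variance divided by $n$ tends to a constant $\tau^2$. So $G_n/\sqrt n\to N(0,\tau^2)$, and $\tau\le\sqrt I+\sqrt\epsilon$.

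Since $\phi-\alpha\in\mathcal G_n$ and $0\le\phi\le1$,
$$\begin{aligned}
\frac{E_\mu\phi\Delta_n}{\sqrt n}=\frac{E_\mu(\phi-\alpha)g_n^*}{\sqrt n}
&\le E_\mu\Big(\frac{G_n}{\sqrt n}-\tau z_\alpha\Big)_++\alpha\tau z_\alpha+\sqrt\epsilon+o(1)\\
&=\tau\Phi'(z_\alpha)+\sqrt\epsilon+o(1).
\end{aligned}$$
By (6), the likelihood ratio differs from $1+u\Delta_n/\sqrt n$ by $O(u^2)+o(1)$ in $L^1$. Letting $\epsilon\to0$ completes the proof. $\square$

### Appendix C

Both converse bounds use two facts about blocks of a fixed length $N$.

**(F1)** Deleting the correlations between different blocks changes the covariance matrix of $\{Z_i\}$ by $O(N^{-1/2})$ in Frobenius norm. By Pinsker's inequality, it changes the law of the data by $O(N^{-1/2})$ in total variation, uniformly for large $n$.

**(F2)** Consider two families of block laws that agree at $t=0$ and are differentiable there from the right in quadratic mean, with scores $S_0$ and $S_1$. Take $n/N$ IID blocks and $t=u/\sqrt n$. The most powerful level $\alpha$ test of the first family against the second has limiting power $\Phi(u\|S_1-S_0\|/\sqrt N-z_\alpha)$. This follows from the Neyman–Pearson lemma and van der Vaart (1998, Theorem 7.2).

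If $N$ does not divide $n$, we prolong the final regime. This alters one block and does not affect the limits.

**Proof of Theorem 4:** Write $I^*=I^*(\mu)$.

*Bounds on $I^*$.* Take a long typical regime sequence, merge any short end segment with its neighbor, and round the $X_i$ finely. This gives closed finite-valued configurations with arbitrarily small $d$. Since $E_0(2g\Delta_N-g^2)\le N\|c\|^2$, we get $I^*\le\|c\|^2$.

Next, insert the sliding sum of a dictionary member $g_r$ into (3), and fix $\epsilon>0$. By Lemma 1(b) and weak convergence, the first term in (3) is at least $N_r^{-1}E_\mu(2g_r\Delta_{N_r}-g_r^2)-\epsilon$ when $d$ and $1/N$ are small. It is bounded below in all cases. Letting $\lambda\to\infty$ and using Lemma 1(a) gives $I^*\ge I(\mu)$.

*Converse.* Fix $\delta>0$ and a large $\lambda$. Choose $N\ge\lambda$ and $A$ with $v(N,A,\lambda)\le I^*+1/\lambda$.

The objective in (3) is concave in $g$. It is affine in the finite vector formed by $d(\mathbf Q,\mu)$ and the numbers $E_01\{X=x\}$ and $E_0\Delta_N1\{X=x\}$, $x\in A^N$. This vector is continuous on the weakly compact set $\mathcal C(N,A)$, so its range has a compact convex hull. By the minimax theorem (Sion, 1958), there is a finitely supported prior $\Pi$ on $\mathcal C(N,A)$ with
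$$N^{-1}\sup_{g\in\mathcal G(N,A)}E_\Pi(2g\Delta_N-g^2)+\lambda E_\Pi d\le I^*+1/\lambda .\tag{8}$$
Both terms on the left are nonnegative.

Let $\Pi_0$ be uniform on finitely many members of $\mathcal C(N,A)$ in which $X$ is independent of $Z$. Choose them so that their laws $P_j$ include the uniform law on $A^N$ and span the laws of $X$ under all of $\mathcal C(N,A)$ at $u=0$. Put $\Pi'=(1-1/\lambda)\Pi+\Pi_0/\lambda$. Passing from $\Pi$ to $\Pi'$ does not increase the supremum in (8), and $E_{\Pi'}d\le(I^*+3)/\lambda$.

Under $\Pi'$, let $p>0$ be the mass function of a block and let $S_1=E(\Delta_N\mid X)$. Let $g^*$ be the projection of $S_1$ onto $\mathcal G(N,A)$ in $L^2(p)$. By (8),
$$\|g^*\|^2\le N(I^*+1/\lambda).$$
The signed measure $(S_1-g^*)p$ annihilates $\mathcal G(N,A)$ and has total mass zero. It therefore equals $\sum_j\nu_jP_j$ with $\sum_j\nu_j=0$. For large $n$, $\Pi'+u\nu/\sqrt n$ is a probability measure.

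Under the null hypothesis, draw the block configurations independently from $\Pi'+u\nu/\sqrt n$. Closed blocks concatenate to an $L$-separated configuration, so the resulting law is a mixture of laws in $\mathcal H_n$. Under the alternative, draw them independently from $\Pi'$ and use the parameter $u$.

After applying (F1), the two block scores are $S_1-g^*$ and $S_1$. By (F2), every valid test has average power at most
$$\Phi\big(u\sqrt{I^*+1/\lambda}-z_\alpha\big)+O(N^{-1/2})+o(1).$$
The distance $d$ of the concatenation is at most the average of the block distances, plus a term from straddling windows that tends to zero as $N\to\infty$. For large $\lambda$, it is therefore at most $\delta$ with probability tending to one. Letting $\lambda\to\infty$ proves
$$\limsup_n\beta^*_n(u,\delta)\le\Phi(u\sqrt{I^*}-z_\alpha).$$

*Attainability.* If $I^*=0$, use the constant test. Otherwise fix $\lambda$ with $I_\lambda>0$, and fix $0<\epsilon<I_\lambda/3$. We round the data to a finite set $A$ and use a noise level $\eta\in(0,1)$. Both are specified in Step 4 and do not depend on $n$. Take $K=\lfloor n/N\rfloor$ blocks of length $N=\lfloor n^{3/4}\rfloor$, discard the remainder, and let $B=\sqrt n$.

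*Step 1: repairing the cuts.* Let $t_i$ be the distance from $i$ to the nearer end of its block, and put
$$a_i=(1-\eta)\min\{1,(t_i-2L)_+/B\}.$$
Independently for each $i$, keep the rounded $X_i$ with probability $a_i$. Otherwise replace it by a uniform draw from $A$.

For the analysis only, split the true segments into pieces with lengths in $[L,2L)$. A short segment at either end of the sample is left as one piece. Let $\tilde a_i$ be the minimum of $a$ over the piece containing $i$. Using $\tilde a_i$ in place of $a_i$ would produce a configuration $\tilde{\mathbf Q}$ that is constant on the pieces and is pure noise near every block end. Its restriction $\tilde{\mathbf Q}^{(k)}$ to block $k$ therefore lies in $\mathcal C(N,A)$.

We have $|a_i-\tilde a_i|\le2L/B$, and $a_i\neq\tilde a_i$ at only $O(KB)$ sites. Given $\{Z_i\}$, both mechanisms produce independent coordinates with all probabilities at least $\eta/|A|$. Their Kullback–Leibler divergence is thus $O(KB\cdot B^{-2})\to0$, uniformly in $\mathbf Q$ and $\{Z_i\}$. From now on we may assume that the processed data follow $\tilde{\mathbf Q}$.

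*Step 2: moments.* Choose $g\in\mathcal G(N,A)$ that attains (3) within $\epsilon$. Then, for all $\mathbf Q'\in\mathcal C(N,A)$,
$$N^{-1}E_{\mathbf Q',0}(2g\Delta_N-g^2)\ge I_\lambda-\epsilon-\lambda d(\mathbf Q',\mu).\tag{9}$$
Since $d\le2$, the Cauchy–Schwarz inequality gives $E_{\mathbf Q',0}\,g^2\le CN$, where $C$ depends only on $\lambda$ and $c$.

Let $T$ be the Markov kernel that independently replaces each coordinate by a uniform draw with probability $\eta$. It preserves $\mathcal C(N,A)$. Let $h_k$ be $Tg$ evaluated on block $k$. Then $E_0h_k=0$. Also $E_0h_k\Delta^{(k)}$ equals, and $E_0h_k^2$ is at most, the corresponding moment of $g$ under $\tilde{\mathbf Q}^{(k)}T$.

We use hypercontractivity in the following form (Wolff, 2007; O'Donnell, 2014, Chapter 10). For $p_0>0$ and $0<\varrho<1$, there is $q\in(2,4]$ with this property. On any finite product space whose one-coordinate probabilities are at least $p_0$, resampling each coordinate independently with probability $1-\varrho$ is a contraction from $L^2$ to $L^q$.

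Take $p_0=1-\varrho=\eta/|A|$. At a coordinate with law $F$, the kernel
$$T'(x,y)=\varrho^{-1}\{T(x,y)-(1-\varrho)(FT)(y)\}$$
is Markov and satisfies $FT'=FT$. Moreover, $T$ is resampling from $F$ followed by $T'$. Hypercontractivity and Jensen's inequality therefore give
$$\|h_k\|_q\le\|g\|_{L^2(\tilde{\mathbf Q}^{(k)}T)}\le\sqrt{CN}.\tag{10}$$

*Step 3: size.* Reject when
$$\sum_kh_k>z_\alpha\Big(\sum_kh_k^2+\epsilon n\Big)^{1/2}.$$
Put $v=n^{-1}\sum E_0h_k^2$ and $a=n^{-1}\sum E_0h_k\Delta^{(k)}$. By (10), $n^{-q/2}\sum E_0|h_k|^q=O(K^{1-q/2})\to0$ uniformly over configurations. Hence $\sum h_k/\sqrt n$ is asymptotically $N(0,v)$, jointly with $\Delta_n/\sqrt n$, and $n^{-1}\sum h_k^2-v\to0$ in probability.

Every law in $\mathcal H_n$ arises from a configuration at $u=0$. The size is therefore at most $\alpha+o(1)$. Multiplying the test by a constant $1-o(1)$ makes it valid.

*Step 4: power.* We claim that the rounding, $\eta$ and $\delta$ can be chosen so that, for large $n$, $d(\mathbf Q,\mu)\le\delta$ implies
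$$K^{-1}\sum_kd(\tilde{\mathbf Q}^{(k)}T,\mu)\le\epsilon/\lambda .\tag{11}$$
Up to an arbitrarily small error, only finitely many $\zeta_j$ matter. For each of them, let $\bar\zeta_j$ be the average of $m$ consecutive translates of $\zeta_j$. By ergodicity, $E_\mu|\bar\zeta_j-E_\mu\zeta_j|$ is as small as we wish for large $m$.

By Jensen's inequality, the average over blocks of the $j$-th absolute value in $d$ is at most the average over all windows of $E_0|\bar\zeta_j-E_\mu\zeta_j|$, plus $o(1)$. Here the expectation refers to the processed data. The function $|\bar\zeta_j-E_\mu\zeta_j|$ is bounded and continuous.

The fading zones occupy a vanishing fraction of the sites. So the average window law of the processed data is weakly as close to $\mu$ as we wish, once $\delta$ and $\eta$ are small and the rounding is fine on a large interval. This proves (11).

By (9) and (11), $2a-v\ge I_\lambda-2\epsilon-o(1)$. Since $a\le\|c\|\sqrt v$, it follows that
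$$\sqrt v\ge\frac{I_\lambda-2\epsilon}{2\|c\|}-o(1),\qquad\frac a{\sqrt v}\ge\sqrt{I_\lambda-2\epsilon}-o(1).$$
By (6), the power is $\Phi(ua/\sqrt v-z_\alpha\sqrt{1+\epsilon/v})+o(1)$, uniformly over $d(\mathbf Q,\mu)\le\delta$. Let $\epsilon\to0$ and then $\lambda\to\infty$. $\square$

**Proof of Theorem 5:** The second-difference vectors centered at $2,\dots,L-1$ span the range of $\mathcal P_L$. So some linear combination $G$ of the products $Y_iY_{i+h}$, $2\le h<L$, equals $\sum_h(\mathcal P_Lc)_h\sum_iX_iX_{i+h}$ up to $O(1)$ end terms. Under $\mu_0$,
$$E(2G\Delta_N-G^2)=N\|\mathcal P_Lc\|^2+o(N).$$
Truncating each product symmetrically keeps it doubly odd. Hence $I(\mu_0)\ge\|\mathcal P_Lc\|^2$.

We next prove the last assertion. Put $r=c-\mathcal P_Lc$ and $r_0=2r_1-r_2$. The sequence $r$ has finite support and is affine on $\{0,\dots,L\}$. Therefore $\kappa_k=r_{k-1}-2r_k+r_{k+1}$ vanishes for $1\le k<L$ and for large $k$, and
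$$r_h=\sum_{k\ge L}\kappa_k(k-h)_+,\qquad h\ge0 .$$
In a block of length $N$, let $B$ range over the intervals contained in $(L,N-L]$. The matrix $\mathbf R=\sum_B\kappa_{|B|}\mathbf 1_B\mathbf 1_B^\top$ agrees with $(r_{|s-t|})$ except in $O(1)$ bounded entries.

Let $\Gamma=1+\sum_B|\kappa_{|B|}|$ and $t=u/\sqrt n$. Draw the block means independently, as follows.

- Under the null hypothesis, the mean is $\pm\sqrt{t\Gamma}\,\mathbf 1_B$, with a fair random sign, with probability $(\kappa_{|B|})_+/\Gamma$. It is zero otherwise. The noise is IID with variance $1-tr_0$.
- Under the alternative, use $(\kappa_{|B|})_-$ in place of $(\kappa_{|B|})_+$, and let the noise be $\{Z_i\}$.

For large $n$, all these means lie in $\Theta'$ and the null variance is in the allowed range.

Apply (F1). Because the signs are symmetric, both block densities are smooth in $t$ and differentiable in quadratic mean at $t=0$. Each score has the form $(x^\top\mathbf Mx-\operatorname{tr}\mathbf M)/2$, where $\mathbf M$ is the derivative of the block covariance matrix.

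Let $\mathbf C$ be the matrix with zero diagonal and off-diagonal entries $c_{|s-s'|}$. The two matrices $\mathbf M$ differ by $\mathbf C+r_0\mathbf I-\mathbf R$. Except in $O(1)$ entries, this difference has zero diagonal and off-diagonal entries $(\mathcal P_Lc)_{|s-s'|}$. Hence
$$\|S_1-S_0\|^2=\tfrac12\|\mathbf C+r_0\mathbf I-\mathbf R\|_F^2=N\|\mathcal P_Lc\|^2+O(1).$$
Applying (F2) and letting $N\to\infty$ gives the stated power bound.

Finally, the configurations $X_i=\theta_i+Z_i$ with $\theta\in\Theta'$ satisfy $d(\mathbf Q,\mu_0)\to0$ uniformly, and every valid test meets the level requirement of the theorem. Theorem 4 then gives $I(\mu_0)\le I^*(\mu_0)\le\|\mathcal P_Lc\|^2$. $\square$
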